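# A Sharp Bound on the Orthogonal–Unitary Crossover Coefficient of Convex Cavities with Diffuse Walls, at Every Mean Free Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical coefficient $C$ that converts a magnetic field into the parameter of the GOE → GUE crossover. For diffusive motion, $C$ is proportional to the integral of the torsion function $u$ of the cavity. For convex planar cavities with diffuse walls and isotropic bulk scattering, we prove that $C\le\int F_\ell(u)$ at every mean free path $\ell\le\infty$, with an explicit function $F_\ell$. In a uniform field the bound is an equality exactly for discs, and it is accurate up to an absolute factor for all convex shapes. Among these cavities, the disc has the largest $C$ at given torsional rigidity. The proof rests on an inequality valid in every dimension: if $u\ge0$ is a compactly supported $H^1$ function with $-\Delta u\le1$, its mean square increment at each distance is sharply bounded by a local functional of $u$. This extends Talenti's comparison for the torsion function to all quadratic nonlocal energies with nonnegative radial kernels.

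## 1 Introduction

A weak magnetic field $B$ drives a chaotic cavity from the orthogonal to the unitary symmetry class. Pluhař, Weidenmüller, Zuk and Lewenkopf [1] calculated the resulting suppression of weak localization in terms of a universal parameter $t$. The cavity enters through the semiclassical relation between $t$ and $B$ [1–3]. At fixed Fermi energy it reads

$$t\propto B^2C,\qquad C=\mathcal A^{5/2}\kappa .\tag{1.1}$$

Here $\mathcal A$ is the area, and $\kappa$ is the diffusion constant of the flux enclosed by a trajectory, scaled to unit area and speed. Ref. [1] notes that $\kappa$ is a function of the shape, and computes it numerically for one billiard.

In a dirty cavity the dependence on shape is easy to understand. Let $u$ be the torsion function, so that $-\Delta u=1$ inside and $u=0$ on the wall. The vector potential $(\partial_2u,-\partial_1u)$ is divergence free and tangent to the wall. Brownian motion with diffusion constant $\ell/2$ therefore gives

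$$C\simeq\frac\ell2\int|\nabla u|^2=\frac\ell2\int u .\tag{1.2}$$

The integral $\int u$ is the torsional rigidity, which at given area is largest for the disc [4]. The same gauge is used for the magnetic Neumann eigenvalue [5].

This raises a question. Does the torsion function still control $C$ when the mean free path is as long as the cavity, or longer, so that no diffusion equation holds?

We show that it does for convex cavities with diffuse walls and isotropic bulk scattering:

$$C\le\int F_\ell(u)\,dx,\qquad F_\ell(u)=\frac4\pi u^{3/2}\int_0^1e^{-4y\sqrt u/\ell}\left(\arccos y-y\sqrt{1-y^2}\right)dy .\tag{1.3}$$

Discs give equality at every $\ell$.

Earlier calculations outside the diffusive regime treat particular geometries, such as films, wires, discs and spheres [6–9]. For a general shape the difficulty is that $\int|\nabla u|^2$ is replaced by a nonlocal energy. Talenti's theorem [10] sharply bounds $\int u^2$ and $\int|\nabla u|^2$, but interpolation between them loses a constant. Rearrangement does not help, because it *lowers* fractional energies [11]. The nearest sharp upper bounds that we know concern fractional perimeters of sets [12].

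Our method is a two-point sum of squares, in the spirit of the isoperimetric identities of Ref. [13]. Its weight is built from the triangle formed by two values of $\sqrt u$ and an auxiliary length.

Section 2 defines the model, and Section 3 bounds $C$ by the increments of $u$. Section 4 derives the basic inequality in any dimension. The results are stated and proved in Section 5 and discussed in Section 6. Section 7 concludes, and three appendices supply technical steps.

## 2 The Model

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex. A particle moves in straight lines at unit speed. At rate $\gamma=1/\ell\in[0,\infty)$ it is scattered into a uniformly random direction. At the wall it is re-emitted at an angle $\alpha$ to the tangent, with density $\frac12\sin\alpha$. As in Ref. [1], the bending of trajectories is neglected.

We allow a nonuniform field $B\beta(x)$, with $0\le\beta\le1$ and $\beta$ not almost everywhere zero. Define

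$$-\Delta u=\beta,\quad u\in H_0^1(\Omega),\qquad \mathbf A=(\partial_2u,-\partial_1u).\tag{2.1}$$

Then $\operatorname{curl}\mathbf A=\beta$. Extended by zero, $u$ is continuous on the plane and positive exactly on $\Omega$.

The collision points $X_0,X_1,\dots$, in the bulk or on the wall, form a Markov chain. Let $d\lambda$ be the usual invariant measure on unoriented lines. On a line $\lambda$ meeting $\Omega$, let $m_\lambda$ be $\gamma$ times length measure on the chord, plus a unit mass at each end. Set

$$\Pi(dx,dy)=\int d\lambda\;e^{-\gamma|x-y|}\,1_{x\ne y}\,m_\lambda(dx)\,m_\lambda(dy).\tag{2.2}$$

On any open half-line from $x$ that meets $\Omega$, the measure $e^{-\gamma|x-y|}m_\lambda(dy)$ has mass one and is the law of the next collision. The starting point and direction carry the measure $\gamma\,dx\,d\theta$ in the bulk and $\sin\alpha\,ds\,d\alpha$ on the wall. Thus $\Pi$ has the transition probabilities of our chain. Since $\Pi$ is finite and symmetric, its normalization is the law of $(X_0,X_1)$ in a stationary, reversible state. Brackets denote averages in this state.

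Let $\Theta_N$ be the line integral of $\mathbf A$ along the first $N$ flights, and let $T_N$ be their total duration. We define

$$C=\mathcal A\lim_{N\to\infty}\frac{\langle\Theta_N^2\rangle}{2\langle T_N\rangle}.\tag{2.3}$$

A smooth change of gauge alters $\Theta_N$ by a bounded amount and leaves $C$ unchanged.

## 3 Magnetic-Field Parameter

Fix two points $s<s'$ of a chord. By Eq. (2.2), the flights of one orientation that cover both have mass $e^{-\gamma(s'-s)}$. We also have $dx\,dy=|s-s'|\,ds\,ds'\,d\lambda$. For a square-integrable vector field $\mathbf f$ it follows that

$$\int|x-y|\,d\Pi=2\pi\mathcal A,\qquad\int\Big(\int_x^y\mathbf f\cdot d\mathbf r\Big)^2d\Pi=4\pi Q[\mathbf f],$$

where, with $e=(y-x)/|y-x|$,

$$Q[\mathbf f]=\frac1{2\pi}\iint_{\Omega\times\Omega}\frac{e^{-\gamma|x-y|}}{|x-y|}\,(e\cdot\mathbf f(x))\,(e\cdot\mathbf f(y))\,dx\,dy .\tag{3.1}$$

Convexity enters here, since any two points of $\Omega$ must lie on a common chord.

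The variational formula for reversible chains (Appendix A) shows that the limit (2.3) exists and that

$$C=\inf_{\chi\in C^\infty(\mathbb R^2)}Q[\mathbf A+\nabla\chi]\le Q[\mathbf A].\tag{3.2}$$

Equality holds if the integral of $\mathbf A$ along a flight has mean zero given its starting point. This is so for a disc with $\beta=1$, because reflection in the diameter through the starting point reverses the sign of that integral.

For a function $u$ on $\mathbb R^n$, put

$$D(z)=\int\big(u(x+z)-u(x)\big)^2dx,$$

and let $S_u(r)$ be the mean of $D$ over the sphere $|z|=r$. If $u\in H^1$, then $D\in C^2$ and $\partial_i\partial_jD=2\int\partial_iu(x)\,\partial_ju(x+z)\,dx$.

In the plane, $e\cdot\mathbf A$ is the derivative of $u$ perpendicular to $e$. The second derivative of $D$ perpendicular to $z$ is $r^{-1}D_r+r^{-2}D_{\theta\theta}$, whose circular mean is $S_u'/r$. Hence

$$Q[\mathbf A]=\frac12\int_0^\infty\frac{e^{-\gamma r}}r\,S_u'(r)\,dr=\frac12\int_0^\infty\frac{(1+\gamma r)e^{-\gamma r}}{r^2}\,S_u(r)\,dr .\tag{3.3}$$

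There are no boundary terms, since $S_u$ is bounded and is $O(r^2)$ at the origin. The last weight is positive, so it suffices to bound $S_u(r)$ at each $r$.

## 4 Two-Point Formalism

In this section the dimension $n\ge1$ is arbitrary.

### 4.1 Triangle Functions

For $a,b,c\ge0$ define

$$E(a,b,c)=\frac1{\pi^2}\Big|\big\{(w,w')\in\mathbb R^2\times\mathbb R^2:\ |w|^2<a,\ |w'|^2<b,\ |w-w'|^2<c\big\}\Big| .\tag{4.1}$$

The auxiliary variables $w,w'$ are two-dimensional for every $n$. The function $E$ is homogeneous of degree two.

For $a,b,c>0$, consider the triangle with sides $\sqrt a,\sqrt b,\sqrt c$. Let $\theta_a,\theta_b,\theta_c$ be the opposite angles, and let $h$ be the altitude onto the side $\sqrt c$. If there is no such triangle, put $h=0$, let the angle opposite the longest side be $\pi$, and let the other two be $0$. In all cases

$$\theta_a+\theta_b+\theta_c=\pi .\tag{4.2}$$

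We introduce the nonnegative functions

$$p=\frac b\pi(\theta_a-\sin\theta_a\cos\theta_a),\qquad q=\frac a\pi(\theta_b-\sin\theta_b\cos\theta_b),\qquad\omega=\frac h{\pi\sqrt c}.$$

Subscripts on $E$, $p$ and $q$ denote derivatives. Appendix B shows that

$$E_c=p+q,\qquad E_{cc}=-\omega,\qquad E_{bc}=\frac{\theta_a}\pi,\qquad E_{ab}=\frac{\theta_c}\pi,\tag{4.3}$$

$$p_a=q_b=\omega,\qquad p_b=\frac{\theta_a}\pi-\omega,\qquad q_a=\frac{\theta_b}\pi-\omega .\tag{4.4}$$

### 4.2 A Subharmonic Correlation Function

Suppose first that $u\in C_c^\infty(\mathbb R^n)$, $u\ge0$ and $-\Delta u\le1$. We abbreviate

$$a=u(x),\qquad b=u(x+z),\qquad\xi=\nabla u(x),\qquad\eta=\nabla u(x+z),$$

and set

$$I(z,c)=\int\big[ab-E(a,b,c)\big]\,dx .\tag{4.5}$$

At $c=0$ this is the autocorrelation of $u$. For $c>0$ it is of class $C^2$ and may be differentiated under the integral, with integrands read as zero where $ab=0$ (Appendix B).

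The first derivative is $\nabla_zI=\int(a-E_b)\,\eta\,dx$. Before differentiating again in $z$ we shift $x\to x-z$, so that the derivative acts on $a$ alone. Eq. (4.3) then gives

$$\Delta_zI=-\int\Big(1-\frac{\theta_c}\pi\Big)\xi\cdot\eta,\qquad\partial_c\nabla_zI=-\int\frac{\theta_a}\pi\,\eta,$$

$$\partial_cI=-\int(p+q),\qquad\partial_c^2I=\int\omega .\tag{4.6}$$

As functions of $x$, both $p$ and $q$ are $C^1$ with compact support. By Eq. (4.4),

$$\nabla_xp=\omega\,(\xi-\eta)+\frac{\theta_a}\pi\eta,\qquad\nabla_xq=\omega\,(\eta-\xi)+\frac{\theta_b}\pi\xi .$$

Since $\int\nabla_xp=0$,

$$-\partial_c\nabla_zI=\int\omega\,(\eta-\xi).\tag{4.7}$$

Next, multiply $-\Delta u(x)\le1$ by $p$ and $-\Delta u(x+z)\le1$ by $q$, and integrate by parts:

$$\int(p+q)\ \ge\ \int\big(\xi\cdot\nabla_xp+\eta\cdot\nabla_xq\big)=\int\omega\,|\eta-\xi|^2+\int\frac{\theta_a+\theta_b}\pi\,\xi\cdot\eta .$$

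By the angle sum (4.2), the last integral is exactly $-\Delta_zI$. Thus

$$\Delta_zI-\partial_cI\ge\int\omega\,|\eta-\xi|^2 .\tag{4.8}$$

Now fix $r>0$, and for $|z|\le r$ put

$$c(z)=\frac{r^2-|z|^2}{2n},\qquad J(z)=I\big(z,c(z)\big).$$

Since $\nabla c=-z/n$ and $\Delta c=-1$,

$$\Delta J=\Delta_zI-\partial_cI-\frac2n\,z\cdot\partial_c\nabla_zI+\frac{|z|^2}{n^2}\,\partial_c^2I .$$

Inserting Eqs. (4.6)–(4.8) completes a square:

$$\Delta J(z)\ \ge\ \int\omega\,\Big|\eta-\xi+\frac zn\Big|^2dx\ \ge\ 0,\qquad|z|<r .\tag{4.9}$$

### 4.3 Spherical Average

Define

$$\Phi_r(a)=2E\big(a,a,r^2/2n\big).\tag{4.10}$$

By Appendix B, $\Phi_r'(a)$ is $4/\pi$ times the area common to two discs. One has radius $r/\sqrt{2n}$. The other has radius $\sqrt a$, and its boundary passes through the centre of the first. This area is bounded and increases with $a$. Hence $\Phi_r$ is increasing, convex and Lipschitz, with $\Phi_r(0)=0$.

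The function $J$ is continuous on the closed ball. Its mean over $|z|=r$ is $\int u^2-\frac12S_u(r)$, and $J(0)=\int u^2-\frac12\int\Phi_r(u)$. Let $G_r>0$ be the Green function of the ball with pole at the centre. Green's formula and Eq. (4.9) yield

$$S_u(r)+2\int_{|z|<r}G_r(z)\int\omega\,\Big|\eta-\xi+\frac zn\Big|^2dx\,dz\ \le\ \int\Phi_r(u)\,dx .\tag{4.11}$$

Smoothness can now be dropped. Let $u\ge0$ be a compactly supported $H^1$ function with $-\Delta u\le1$ as a distribution on $\mathbb R^n$. Its mollifications satisfy the assumptions of Section 4.2. They converge in $H^1$ and $L^1$, and along a subsequence they converge almost everywhere together with their gradients. Fatou's lemma gives Eq. (4.11) for $u$.

## 5 Exact Results

### 5.1 Arbitrary Dimension

A *cap* is a function $(R^2-|x-x_0|^2)_+/2n$, that is, the torsion function of a ball.

**Theorem 1.** *Let $u\in H^1(\mathbb R^n)$ have compact support, with $u\ge0$ and $-\Delta u\le1$. Then for every $r>0$,*

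$$S_u(r)\le\int\Phi_r(u)\,dx .\tag{5.1}$$

*Every cap gives equality for all $r$. Conversely, if $u$ is continuous, $\{u>0\}$ is nonempty and connected, and equality holds for all $r$, then $u$ is a cap.*

*Proof.* The inequality is contained in Eq. (4.11).

For a cap, the set $\{(x,w)\in\mathbb R^{n+2}:|w|^2<u(x)\}$ is a ball in the coordinates $(x/\sqrt{2n},w)$. Its overlap with its translate by $(z,\zeta)$ therefore has a volume of the form $V(|z|^2/2n+|\zeta|^2)$. By Eqs. (4.1) and (4.5),

$$I(z,c)=\frac1{\pi^2}\int_{|\zeta|^2>c}V\Big(\frac{|z|^2}{2n}+|\zeta|^2\Big)d\zeta=\frac1\pi\int_{c+|z|^2/2n}^\infty V(y)\,dy .$$

So $J$ is constant, and equality holds.

For the converse, take $x_1$ with $u(x_1)>0$ and choose $r^2<8n\,u(x_1)$. For $(x,z)$ near $(x_1,0)$ the triangle is nondegenerate, so $\omega>0$. By Eq. (4.11), $\nabla u+x/n$ is almost everywhere constant near $x_1$. By connectedness, $u$ agrees with a single cap on $\{u>0\}$. That set is open and relatively closed in the open ball of the cap, so it is the whole ball. ∎

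**Theorem 2.** *Let $\Omega\subset\mathbb R^n$ be bounded and open. Let $u\in H_0^1(\Omega)$ be nonzero, with $0\le-\Delta u\le1$ in $\Omega$, and extend it by zero. Let $v$ be a cap with $\int v=\int u$. Then*

$$S_u(r)\le\int\Phi_r(u)\le\int\Phi_r(v)=S_v(r)\qquad\text{for all }r>0 .\tag{5.2}$$

*Consequently, for every measurable $k\ge0$,*

$$\iint k(|x-y|)\big(u(x)-u(y)\big)^2dx\,dy\le\iint k(|x-y|)\big(v(x)-v(y)\big)^2dx\,dy .\tag{5.3}$$

*Both statements also hold when $v$ is the torsion function of a ball of volume $|\Omega|$.*

*Proof.* The maximum principle gives $u\ge0$. For $0\le\psi\in C_c^\infty(\mathbb R^n)$, test $-\Delta u\le1$ with $\psi\min(1,u/\varepsilon)$ and drop the nonnegative term containing $|\nabla u|^2$. Letting $\varepsilon\to0$ gives $\int\nabla u\cdot\nabla\psi\le\int\psi$. So Theorem 1 applies, and it remains to prove the middle inequality in (5.2). We use a single-crossing argument of the kind introduced by Chiti [14].

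Let $\mu_u(y)=|\{u>y\}|$, and let $\varrho(y)$ be the radius of a ball of that volume. Talenti's level-set inequality [10], for a source between $0$ and $1$, states that

$$-(\varrho^2)'\ge2n\qquad\text{almost everywhere on }(0,\sup u).$$

As $\varrho$ is nonincreasing, $\varrho^2+2ny$ is nonincreasing on this interval. For a cap of radius $R$ the corresponding quantity equals $R^2$. Hence there is a $y_0\ge0$ such that $\mu_u\ge\mu_v$ below $y_0$ and $\mu_u\le\mu_v$ above it. Since $\int(\mu_u-\mu_v)\,dy=0$ and $\Phi_r$ is convex,

$$\int\Phi_r(u)-\int\Phi_r(v)=\int_0^\infty\big[\Phi_r'(y)-\Phi_r'(y_0)\big](\mu_u-\mu_v)\,dy\le0 .$$

Integration over $r$ gives Eq. (5.3).

Finally, $R\le\varrho(0)$, since otherwise $\int u<\int v$. So the ball of $v$ has volume at most $|\Omega|$, and enlarging it increases $\int\Phi_r(v)$. ∎

For the ball of equal volume, the limits $r\to0$ and $r\to\infty$ of Eq. (5.2) are Talenti's bounds on $\int|\nabla u|^2$ and $\int u^2$. The kernel in Eq. (5.3) need not be monotone.

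### 5.2 General Mean Free Path

**Theorem 3.** *Consider a convex cavity with diffuse walls, isotropic bulk scattering and a field profile $0\le\beta\le1$, as in Section 2. Let $0<\ell\le\infty$.*

*(i) The bound $C\le\int_\Omega F_\ell(u)$ of Eq. (1.3) holds. It is an equality if and only if $\Omega$ is a disc and $\beta=1$ almost everywhere.*

*(ii) $C$ is at most the coefficient of the disc of torsional rigidity $\int u$, taken in a uniform field with the same $\ell$. The equality case is the same, and so is the statement for the disc of area $\mathcal A$.*

*(iii) If $\beta=1$, then $C\ge c_0\int_\Omega F_\ell(u)$ with an absolute constant $c_0>0$. For fixed $\Omega$, the ratio $C/\int F_\ell(u)$ tends to $1$ as $\ell\to0$.*

*Proof.* Insert Eq. (5.1), with $n=2$, into Eqs. (3.2) and (3.3). This bounds $C$ by the integral over $\Omega$ of

$$\int_0^\infty\frac{(1+\gamma r)e^{-\gamma r}}{r^2}\,E\Big(u,u,\frac{r^2}4\Big)dr=\frac12\int_0^\infty e^{-\gamma r}E_c\Big(u,u,\frac{r^2}4\Big)dr .$$

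Put $r=4y\sqrt u$. For $y<1$ the triangle is isosceles, with $\cos\theta_a=\cos\theta_b=y$, so

$$E_c=\frac{2u}\pi\Big(\arccos y-y\sqrt{1-y^2}\Big).$$

For $y>1$ we have $E_c=0$. The integral is therefore $F_\ell(u)$.

For a disc with $\beta=1$, both (3.2) and (5.1) are equalities. Conversely, equality in (i) forces equality in (5.1) for almost every $r$, and by continuity for all $r$. Then $u$ is a cap by Theorem 1. This proves (i).

Statement (ii) follows by integrating Eq. (5.2) against the weight in Eq. (3.3). Statement (iii) is proved in Appendix C. ∎

### 5.3 Special Cases

**(a) Diffusive limit.** Eq. (1.3) gives $F_\ell(u)\le\ell u/2$, with asymptotic equality as $\ell\to0$. Theorem 3(iii) thus recovers Eq. (1.2).

**(b) Ballistic limit.** For $\ell=\infty$ the $y$-integral in Eq. (1.3) equals $2/3$. A disc of radius $R$ has $\int u=\pi R^4/8$ and $\int u^{3/2}=\pi R^5/20$. Under the assumptions of Theorem 3, therefore,

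$$C\le\frac8{3\pi}\int_\Omega u^{3/2}\le\frac2{15}\Big(\frac8\pi\int_\Omega u\Big)^{5/4}.\tag{5.4}$$

The constant can be checked directly. In the unit disc, successive chords have independent signed distances $d$ from the centre, uniform on $[-1,1]$. A chord sweeps the signed area $d\sqrt{1-d^2}$, whose mean square is $2/15$. The mean chord length is $\pi/2$, so Eq. (2.3) gives $C=2/15$.

**(c) Fractional energies.** For $u$ as in Theorem 1 and $0<s<1$,

$$\big\|(-\Delta)^{s/2}u\big\|_2^2\le\Big(\frac2n\Big)^s\frac{\Gamma(3-2s)\,\Gamma(\frac n2+s)}{\Gamma(2-s)^2\,\Gamma(3-s)\,\Gamma(\frac n2)}\int u^{2-s},\tag{5.5}$$

with equality for caps. Indeed, the left side is a constant times $\int S_u(r)\,r^{-1-2s}dr$. By homogeneity, $\int\Phi_r(u)\,r^{-1-2s}dr$ is a constant times $u^{2-s}$. The constant in (5.5) is then fixed by the cap of radius one. Its Fourier transform is $n^{-1}(2\pi)^{n/2}|k|^{-n/2-1}J_{n/2+1}(|k|)$, where $J_\nu$ is the Bessel function, and [15]

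$$\int_0^\infty J_{n/2+1}(k)^2\,k^{2s-3}\,dk=\frac{\Gamma(3-2s)\,\Gamma(\frac n2+s)}{2^{3-2s}\,\Gamma(2-s)^2\,\Gamma(\frac n2+3-s)} .$$

The integral of $u^{2-s}$ is a beta integral, and the quotient gives Eq. (5.5).

## 6 Discussion

Eq. (1.3) expresses a competition between two lengths. Each point contributes $u/2$ times an effective free path. This is $\ell$ where $\ell\ll\sqrt u$, and it saturates at $16\sqrt u/3\pi$ where $\ell\gg\sqrt u$. Thus $\sqrt u$ measures the local size of the cavity.

The bound can be close even for shapes very unlike a disc. For a long ballistic strip of width $W$, Eq. (5.4) gives $W^4/(32\sqrt2)$ per unit length. The known weak-field result for a wire with diffuse walls [8] corresponds to $W^4/(16\pi)$. The ratio is $\pi/(2\sqrt2)\approx1.11$.

In the theory of Ref. [1], the width of the weak-localization dip in $\sqrt t$ depends only on the number of channels. Its width in $B$ is then proportional to $C^{-1/2}$. Within that theory, Theorem 3 gives a lower bound on the width from a single Poisson problem. It also says that, among convex cavities with diffuse walls whose widths agree in the dirty limit, the disc has the narrowest dip at every mean free path. These two readings depend on the semiclassical relation (1.1), which we have not proved.

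Theorem 3 does not cover specular walls, such as those of the billiard simulated in Ref. [1]. Some scattering is needed for a general bound, since angular momentum is conserved in the clean specular circle and $C$ is infinite there. Theorems 1 and 2 need no convexity. In a nonconvex cavity, however, Eq. (3.1) is restricted to mutually visible points, and our argument does not bound $C$. Fields that change sign are also outside its scope.

## 7 Conclusions

For convex cavities with diffuse walls and isotropic bulk scattering, the torsion function governs the crossover coefficient from the diffusive to the ballistic regime. In a uniform field it gives an upper bound that is exact for discs and correct up to an absolute factor for every convex shape. The underlying fact holds in all dimensions: at given torsional rigidity, the ball maximizes the mean square increment of the torsion function at each distance separately.

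## Appendix A

We prove Eq. (3.2) by a standard argument for reversible chains [16]. Let $g(x,y)=-g(y,x)$ be square integrable, and put $\Theta_N[g]=\sum_{j<N}g(X_j,X_{j+1})$. Let $P$ be the transition operator, which is a self-adjoint contraction. Let $\varphi(x)$ be the mean of $g(X_0,X_1)$ given $X_0=x$. By reversibility, its mean given $X_1$ is $-\varphi(X_1)$. Hence

$$\langle\Theta_N[g]^2\rangle=N\|g\|^2-2\sum_{i=1}^{N-1}\big(\varphi,(1+P+\dots+P^{i-1})\varphi\big)\le N\|g\|^2,\tag{A.1}$$

because $1+y+\dots+y^{i-1}\ge0$ on $[-1,1]$.

Let $g_*$ be the component of $g$ orthogonal to all gradients $\chi(y)-\chi(x)$ with $\chi$ smooth. The scalar product of $g$ with such a gradient is $-2(\varphi,\chi)$, and smooth functions are dense in $L^2$ of the stationary law. So $g=g_*$ exactly when $\varphi=0$. In particular $\langle\Theta_N[g_*]^2\rangle=N\|g_*\|^2$.

For any $\varepsilon>0$, the difference $g-g_*$ is a gradient plus an antisymmetric remainder of norm below $\varepsilon$. The gradient contributes a bounded amount to $\Theta_N$. By Eq. (A.1), the remainder contributes at most $\varepsilon\sqrt N$ in $L^2$. Therefore

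$$\lim_{N\to\infty}\frac1N\langle\Theta_N[g]^2\rangle=\|g_*\|^2=\inf_\chi\big\|g+\chi(y)-\chi(x)\big\|^2 .$$

Taking $g=\int_x^y\mathbf A\cdot d\mathbf r$ gives Eq. (3.2) and the equality criterion stated after it.

## Appendix B

The vectors $w$, $-w'$ and $w'-w$ sum to zero, and any two of them may serve as integration variables in Eq. (4.1). So $E$ is symmetric in $a,b,c$. Using $w-w'$ as a variable shows that $\pi E_c$ is the area common to two discs of radii $\sqrt a$ and $\sqrt b$ whose centres are $\sqrt c$ apart. The common chord divides this region into segments of areas $\pi p$ and $\pi q$. Thus $E_c=p+q$, and this also holds for nested or disjoint discs.

In all cases, $\pi p$ is the area of the part of a disc of radius $\sqrt b$ lying beyond a line at signed distance

$$d=\frac{b+c-a}{2\sqrt c}$$

from its centre. This area is a $C^1$ function of $(b,d)$, with partial derivatives $\theta_a$ and $-2h$. The same holds for $\pi q$, with $a$ and $b$ exchanged and $d'=\sqrt c-d$. The chain rule gives Eq. (4.4), and also

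$$E_{cc}=-\frac{2h}\pi\,\partial_c(d+d')=-\omega,\qquad E_{bc}=p_b+q_b=\frac{\theta_a}\pi .$$

Symmetry gives $E_{ab}=\theta_c/\pi$.

It remains to justify the differentiations of Section 4.2 where $ab=0$, for $c>0$. A smooth nonnegative function vanishes to second order at its zeros. Moreover,

$$0\le ab-E\le ab,\qquad0\le a-E_b\le a,\qquad0\le p,q\le\min(a,b).$$

So the composite functions being differentiated have derivative zero at those points.

The displayed integrands and gradients also tend to zero there. The angles are bounded, $\xi\to0$ as $a\to0$, and $\eta\to0$ as $b\to0$. Further, $\omega\le\pi^{-1}\sqrt{\min(a,b)/c}$. Finally, $\theta_a\to0$ when $a\to0$ with $b$ bounded away from zero, and likewise for $\theta_b$. All integrands are therefore continuous with compact support, which justifies differentiating under the integral.

## Appendix C

Let $\beta=1$ and $\mathbf f=(\mathbf A+\nabla\chi)1_\Omega$. For $\gamma>0$, Fourier transformation of Eq. (3.1) gives

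$$Q[\mathbf f]=\int\frac{d^2k}{(2\pi)^2}\int_0^\pi\frac{d\theta}\pi\,\frac{\gamma\,|e_\theta\cdot\hat{\mathbf f}|^2}{\gamma^2+(k\cdot e_\theta)^2}\ \ge\ \int\frac{d^2k}{(2\pi)^2}\,\frac{|\hat f_\perp|^2}{\gamma+\sqrt{\gamma^2+|k|^2}} .$$

Here $\hat f_\perp$ is the component perpendicular to $k$. The mixed term integrates to zero over $\theta$, and we have dropped the nonnegative longitudinal term.

For $\psi\in C_c^\infty(\Omega)$ we have $\int\psi=\int\mathbf f\cdot(\partial_2\psi,-\partial_1\psi)$, which involves only $\hat f_\perp$. Apply the Cauchy–Schwarz inequality, use $\gamma+\sqrt{\gamma^2+|k|^2}\le2\gamma+|k|$, and take the infimum over $\chi$. This gives

$$C\ge\frac{(\int\psi)^2}{2\gamma\|\nabla\psi\|_2^2+\|\nabla\psi\|_2\|\Delta\psi\|_2}.\tag{C.1}$$

The case $\gamma=0$ follows by letting $\gamma\to0$ in Eq. (3.1) before taking the infimum.

The supremum of $(\int\psi)^2/\|\nabla\psi\|_2^2$ is $\int u$. Hence $\liminf_{\ell\to0}2C/\ell\ge\int u$. Together with $C\le\int F_\ell(u)\le\frac\ell2\int u$, this proves the limit in Theorem 3(iii).

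By John's theorem [17], $\Omega$ contains an open ellipse whose concentric double contains $\Omega$. Let $\delta$ be its minor semi-axis, and let $\psi$ be the affine image in this ellipse of a fixed nonnegative bump function. Up to absolute constants,

$$\int\psi\gtrsim\mathcal A,\qquad\|\nabla\psi\|_2^2\lesssim\mathcal A\,\delta^{-2},\qquad\|\Delta\psi\|_2^2\lesssim\mathcal A\,\delta^{-4}.$$

Eq. (C.1) then gives $C\gtrsim\mathcal A\,\delta^2\min(\ell,\delta)$.

On the other hand, $\Omega$ lies in a strip of width $4\delta$, so $u\le2\delta^2$ by the maximum principle. Since $F_\ell(u)\le\min(\ell u/2,\,8u^{3/2}/3\pi)$, we obtain $\int F_\ell(u)\lesssim\mathcal A\,\delta^2\min(\ell,\delta)$. This completes the proof of Theorem 3(iii).
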